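# Robust Spatial Functional Linear Regression: Consistency and Nearly Minimax Rates under Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the spatial autoregressive scalar-on-function regression model when the responses and curves recorded at $m$ of the $n$ sites may have been replaced arbitrarily. The existing consistency theorems for robust principal component estimators in this model assume an uncontaminated sample and a fixed number of components. We construct Fisher-consistent estimators that need neither assumption. For every row-normalized weight matrix satisfying the usual boundedness conditions, we determine the minimax error for the spatial parameter under sub-Gaussian tails, up to a factor $\log(en/m)$. With $h$ comparable neighbors per site, this error is $\sqrt{h/n}+\sqrt h\,m/n$. The coefficient function is estimated consistently under fourth moments whenever $m=o(n)$, and at a nearly minimax rate under light tails and smoothness. By contrast, the Huber-type estimator can fail because of a single outlier. The theorems and their proofs are given in the appendix.

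*Keywords*: adversarial contamination; functional principal component analysis; identification; minimax rate; spatial autoregressive model.

## 1 Introduction

Regression of a scalar on a curve goes back at least to Hastie and Mallows (1993), and its optimal rates for independent data are well understood (Hall and Horowitz, 2007; Cardot and Johannes, 2010). For areal data, dependence between sites is described by the spatial autoregressive scalar-on-function regression model (SSoFRM),
$$Y=\beta_0\mathbf 1+\rho WY+\int_{\mathcal I}\mathcal X(t)\beta(t)\,dt+\epsilon. \tag{1}$$
Here $Y$ collects $n$ responses, $\mathcal X$ collects $n$ curves, $W$ is a known weight matrix, and the errors have variance $\sigma^2$.

Beyaztas, Mandal and Shang (2024) estimate (1) by combining the robust functional principal components (RFPC) of Bali et al. (2011) with the Huber-type estimator of Tho et al. (2023). Building on Kalogridis and Van Aelst (2019), their main theorem gives Fisher consistency for $(\beta_0,\beta,\sigma,\rho)$, and a corollary gives consistency. They assume a finite Karhunen–Loève expansion whose span contains $\beta$, bounded spherical scores, Gaussian errors, and nonsingular limiting information matrices.

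Mutis, Beyaztas and Shang (2026) obtain consistency and asymptotic normality for redescending scores. They also fix the number of components, and they assume identification and uniform convergence of the estimating equations. Infinite-dimensional robust theory is available without the spatial lag (Boente and Parada, 2022; Peng, Liu and Lian, 2024). For binary network data, Liu, Mukherjee and Ghosh (2025) study a robust estimator through its influence function and its behavior on clean samples.

Neither of the two SSoFRM theories covers a sample in which some records are wrong. The difficulty is that a wrong response also enters the regressor $WY$ at every neighboring site. We allow $m$ arbitrary records and prove four results.

1) Fisher consistency and consistency hold for infinite-dimensional curves and non-Gaussian errors with four moments. Symmetry and eigenvalue gaps are not needed, and identification of $\rho$ is proved rather than assumed (Theorems B.1 and B.2).

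2) A quantity $\mathcal K_u$, computed from $W$ by a convex program, governs the estimation of $\rho$. Under sub-Gaussian tails (Theorems B.1 and C.1),
$$c\min\{1,\mathcal K_m^{-1}\}\ \le\ \inf_{\widehat\rho}\,\sup\,\mathbb E|\widehat\rho-\rho|\ \le\ C\min\{1,\mathcal K_{m\log(en/m)}^{-1}\}.$$
The two sides differ by a factor of order at most $\log(en/m)$.

3) The parameters $\beta$ and $\sigma$ are estimated at rates that are minimax up to the same factor and do not depend on $W$ (Theorems B.2 and C.1).

4) A new estimator is necessary, because the Huber-type equations can already fail at $m=1$ (Proposition C.1).

Several tools are borrowed. Matching quadratic forms follows Kelejian and Prucha (1999), and the clean-data rate $\sqrt{h/n}$ appears in Lee (2004). Controlling all small subsets of a sample is the resilience idea of Steinhardt, Charikar and Valiant (2018). Our subset selection is in the spirit of Rousseeuw (1985). The lower bound uses a sequential coupling as in Marton (1996). Hamming couplings are used for robust lower bounds by Acharya, Sun and Zhang (2021).

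Section 2 fixes the notation and Section 3 defines the estimators. Section 4 evaluates the rates for common weights, and Section 5 concludes. The appendix contains the conditions, the theorems and the proofs.

## 2 Model and notations

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\mathcal L^2(\mathcal I)$, and let $\Gamma$ be the covariance operator of the curves. The symbol $\|\cdot\|$ denotes the Hilbert or Euclidean norm. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums. Put
$$S_\tau=I-\tau W,\qquad \Sigma_\tau=S_\tau^{-1}S_\tau^{-\top},\qquad G_\tau=WS_\tau^{-1},\qquad \Pi=I-\mathbf 1\mathbf 1^\top/n .$$

The pairs $(\mathcal X_i,\epsilon_i)$ are i.i.d., and hence so are the variables $V_i=\beta_0+\langle\mathcal X_i,\beta\rangle+\epsilon_i$. Write $V^\circ=V-\mathbb EV$ and $v=\operatorname{Var}V_1$. Then $Y=S_\rho^{-1}V$ and $\operatorname{Cov}Y=v\Sigma_\rho$, whatever the dimension of the curves. We observe $(\widetilde Y_i,\widetilde{\mathcal X}_i)$, which equals $(Y_i,\mathcal X_i)$ at all but at most $m$ sites.

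For $u>0$, let $\mathbb A_u$ be the set of symmetric $n\times n$ matrices $A$ with $\|A\|_F\le1$ whose rows all have Euclidean norm at most $1/u$. For symmetric $M$, define
$$\|M\|_{(u)}=\max_{A\in\mathbb A_u}\operatorname{tr}(AM),\qquad \mathcal K_u=\|W+W^\top\|_{(u)}. \tag{2}$$
The Frobenius constraint limits the sampling noise of a quadratic form, and the row constraint limits the effect of $u$ sites on it. By scaling, $\mathcal K_u\ge\mathcal K_{u'}\ge(u/u')\mathcal K_u>0$ for $u\le u'$.

For a vector $x$, let $N(x)$ be the Euclidean norm of its $m$ entries of largest absolute value, and let $D(x)=\|x\|+\|x\|_1/\sqrt m$. The remaining entries of $x$ are at most $N(x)/\sqrt m$ in absolute value, so
$$|x^\top z|\le N(x)D(z). \tag{3}$$

The tails of the data enter through a number $\ell\ge m$. We take $\ell=m(n/m)^{2/q}$ under $q\ge4$ moments, and $\ell=m\log(en/m)$ under sub-Gaussian tails. Finally, $\eta=n^{-1/2}+\ell/n$.

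## 3 Estimation

The procedure cleans the responses, estimates $\rho$, and then regresses the spatially filtered responses on robust principal components. All optimizers are chosen measurably.

### 3.1 Cleaned responses

Let $M_1=I$, $M_2=W+W^\top$ and $M_3=WW^\top$. For $j=1,2,3$, let $A_j$ maximize $\operatorname{tr}(AM_j)$ over $A\in\mathbb A_\ell$, subject to $\operatorname{tr}(AM_i)=0$ for $i<j$. Let $\mathcal A$ consist of the symmetric parts of
$$(W^k)^\top A_jW^{k'},\qquad j\in\{1,2,3\},\quad k,k'\in\{0,1,2\}.$$
This family has at most 18 members and does not depend on the data.

Obtain $Y^w$ by clipping the recorded responses at their $2m$th smallest and $2m$th largest values. The cleaned vector solves the convex program
$$\widehat y\in\operatorname*{argmin}_{z\in\mathbb R^n}\Big\{D(z-\Pi Y^w)+\ell\max_{A\in\mathcal A}N(Az)\Big\}. \tag{4}$$
Clipping handles large outliers. The penalty handles moderate outliers that act together on the same neighborhoods.

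### 3.2 Minimum distance estimate

Given a bound $|\rho|\le r<1$, define
$$(\widehat\rho,\widehat v)\in\operatorname*{argmin}_{|\tau|\le r,\ v'\ge0}\ \max_{A\in\mathcal A}\big|\widehat y^\top A\widehat y-v'\operatorname{tr}(A\Sigma_\tau)\big|. \tag{5}$$

### 3.3 RFPC basis

Let $p=\lfloor n/2\rfloor$. We remove means with the map $(Jx)_k=(x_{2k}-x_{2k-1})/\sqrt2$, $k\le p$, and set $\widetilde U=J\widetilde{\mathcal X}$ and $T=JS_{\widehat\rho}\,\widehat y$.

For $E\subset\{1,\dots,p\}$, let $x^E(u)$ be the vector with entries $\langle\widetilde U_k,u\rangle1\{k\in E\}$. Given $\lambda>0$, choose
$$\widehat E\in\operatorname*{argmin}_{|E|=p-m}\ \sup_{u\ne0}\frac{N(x^E(u))^2}{\|x^E(u)\|^2+p\lambda\|u\|^2}. \tag{6}$$
This projection-pursuit index is the largest share of variation that $m$ curves carry in any direction.

Put $U_k'=\widetilde U_k1\{k\in\widehat E\}$. Our RFPC basis consists of the eigenfunctions $\widehat\phi_j$ of $\widehat\Gamma=p^{-1}\sum_kU'_k\otimes U'_k$, with eigenvalues $\widehat\lambda_j$. Define
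$$\widehat\beta=\sum_{j:\widehat\lambda_j\ge\lambda}\frac{\sum_kT_k\langle U'_k,\widehat\phi_j\rangle}{p\widehat\lambda_j}\,\widehat\phi_j,\qquad \widehat\sigma^2=\frac1p\sum_{k=1}^p\big(T_k-\langle U_k',\widehat\beta\rangle\big)^2 .$$
Finally, let $\widehat\mu$ be $1/n$ times the sum of the $n-2m$ recorded curves of smallest norm, and set
$$\widehat\beta_0=(1-\widehat\rho)\,n^{-1}\mathbf 1^\top Y^w-\langle\widehat\mu,\widehat\beta\rangle .$$

## 4 Application to common weight matrices

Let $h=n/\|W\|_F^2\ge1$ be the effective number of neighbors, and put $\iota_u=\min\{\sqrt n,n/u\}$. The Cauchy–Schwarz inequality, applied to the whole matrix or row by row, gives
$$\mathcal K_u\le2\iota_u/\sqrt h. \tag{7}$$

Call $W$ regular if all its rows and columns have Euclidean norm $O(h^{-1/2})$. A small constant multiple of $(\iota_u\sqrt h/n)(W+W^\top)$ then belongs to $\mathbb A_u$. Since $\|W+W^\top\|_F^2\ge2n/h$, the bound (7) is attained up to a constant:
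$$\mathcal K_u^{-1}\asymp\sqrt{h/n}+\sqrt h\,u/n. \tag{8}$$

**Bounded $h$.** Such matrices are regular under Condition C3 below. All four parameters are estimated consistently under fourth moments if $m=o(n)$. By Theorem C.1, this condition is also necessary.

**Growing $h$.** Suppose that $W$ is regular, $h=o(n)$, and the tails are sub-Gaussian. Uniformly consistent estimation of $\rho$ requires $m=o(n/\sqrt h)$, and (5) achieves it when $m=o\big(n/(\sqrt h\log(eh))\big)$. For $m\le\sqrt n/\log n$, the minimax rate is exactly $\sqrt{h/n}$.

**Irregular weights.** Let $k$ sites form isolated pairs, where $\sqrt n\le k\le n/2$, and let the other sites form one equally weighted group. Applying (8) to each block gives $\mathcal K_u\asymp\min\{\sqrt k,k/u\}$. About $k$ outliers now prevent consistency, although $n/\sqrt h\asymp\sqrt{nk}$. Thus $h$ alone does not determine the rate.

**Comparison with the Huber-type estimator.** Take weights proportional to distance$^{-3}$ on a large square grid wrapped on a torus. Then $h$ is bounded, so our estimators tolerate $o(n)$ outliers, while Proposition C.1 applies with one. For many equally weighted groups of size $h+1\ge3$, the proposition applies with one outlier of a distinct size in each group. That is $n/(h+1)$ outliers, against nearly $n/\sqrt h$ for (5).

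## 5 Conclusion

Robust estimation in the SSoFRM needs neither a finite-dimensional predictor nor an identification assumption on $\rho$. The amount of contamination that can be tolerated is determined by $W$ through (2). Several questions remain open.

1) The bounds differ by a logarithm when contamination dominates. We do not claim optimal rates under polynomial moments.

2) As in the earlier consistency results, the curves are independent across sites. Arbitrary innovations that propagate through $S_\rho^{-1}$ are also outside our contamination model.

3) The estimate of $\rho$ needs only convex programs and a two-parameter fit, but (6) is combinatorial. A fast substitute with the same guarantees would be useful.

## Appendix A: Conditions

Fix $r\in(0,1)$ and $\kappa\ge1$.

- **C1.** The pairs $(\mathcal X_i,\epsilon_i)$ are i.i.d., with $\mathbb E\epsilon_1=0$, $\mathbb E[\epsilon_1\mathcal X_1]=0$ and $\sigma^2\ge1/\kappa$. Moreover, $|\beta_0|\le\kappa$, $\|\beta\|\le\kappa$ and $\beta\perp\ker\Gamma$.
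- **C2.** $\mathbb E\|\mathcal X_1\|^q+\mathbb E|\epsilon_1|^q\le\kappa$ for a given $q\ge4$.
- **C3.** $W$ is nonnegative, with zero diagonal and unit row sums, and $|\rho|\le r$. Also $\|W\|_1\le\kappa$ and $\|S_\tau^{-1}\|_1\le\kappa$ for $|\tau|\le r$.
- **C4.** At most $m$ records are replaced, where $1\le m\le n/8$ is a known upper bound. The sites and the new values may depend on the whole sample and on additional randomness.

For sharp rates we also use the following.

- **C2′.** C2 holds with $q=4$. For all $t\in\mathbb R$ and $u\in\mathcal L^2(\mathcal I)$, we have $\mathbb Ee^{t\epsilon_1}\le e^{\kappa t^2/2}$ and $\mathbb Ee^{\langle u,\mathcal X_1-\mathbb E\mathcal X_1\rangle}\le e^{\kappa\langle u,\Gamma u\rangle/2}$.
- **C5.** For some $a>1$ and $s>0$, the $j$th eigenvalue of $\Gamma$ is at most $\kappa j^{-a}$, and $\beta=\Gamma^s\gamma$ with $\|\gamma\|\le\kappa$.

The requirement $\beta\perp\ker\Gamma$ only removes the unidentifiable part of $\beta$. The column bounds in C3 hold, for example, when $W$ is obtained by row-normalizing a symmetric matrix with comparable row sums. Bounded finite-dimensional scores with Gaussian errors satisfy C2′.

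Every result stated under C2 also holds under C2′ with $\ell=m\log(en/m)$. Constants, including those hidden in $\lesssim$, depend only on $r,\kappa,q,a,s$.

## Appendix B: Consistency

The population version of our procedure omits clipping, cleaning and trimming. It replaces $\widehat y\widehat y^\top$ by $\operatorname{Cov}Y$ and averages by expectations, and it lets $\lambda\downarrow0$. Fisher consistency means that this version returns the true parameters.

**Theorem B.1.** *Under C1–C4, the estimators $(\widehat\beta_0,\widehat\beta,\widehat\sigma,\widehat\rho)$ are Fisher-consistent. Moreover, for every $n$,*
$$\mathbb E|\widehat\rho-\rho|\le C/\mathcal K_\ell .$$

*Proof.* **Step 1: properties of the norm.** Call a matrix tame if its norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are $\lesssim1$. A tame $P$ satisfies $\|P\|_{op}\lesssim1$ and $D(Pz)\lesssim D(z)$. The matrices $W$, $S_\tau^{\pm1}$, $\Pi$ and $J$ are tame, as are their transposes and products of boundedly many of them.

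Let $A\in\mathbb A_u$ and let $P,P'$ be tame. Then $B=PAP'$ has $\|B\|_F\lesssim1$, and its rows and columns have norm $\lesssim1/u$. Hence $B+B^\top$ and $|B|+|B|^\top$ lie in a fixed multiple of $\mathbb A_u$, where $|B|$ is taken entrywise. Since $W\ge0$, it follows that
$$\|PMP^\top\|_{(u)}\lesssim\|M\|_{(u)},\qquad|\operatorname{tr}(PAP'W)|\lesssim\mathcal K_u. \tag{9}$$
Because $(\iota_u/n)I\in\mathbb A_u$, (7) gives
$$\|M\|_{(u)}\ge\mathcal K_u|\operatorname{tr}M|/(2n). \tag{10}$$
The maximizer defining $\mathcal K_u$ can be taken nonnegative with zero diagonal. Therefore, for $c\ge0$,
$$M_{ij}\ge c(W+W^\top)_{ij}\ \text{ for all }i\ne j\quad\Longrightarrow\quad\|M\|_{(u)}\ge c\,\mathcal K_u. \tag{11}$$

**Step 2: local identification.** We claim that for $|t|\le r$ and $x\in\mathbb R$,
$$L=WS_t^\top+S_tW^\top-xS_tS_t^\top\quad\text{satisfies}\quad\|L\|_{(u)}\gtrsim\mathcal K_u. \tag{12}$$

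If $t\ge0$, then $S_t^{-1}LS_t^{-\top}=G_t+G_t^\top-xI$, and $G_t=\sum_{k\ge0}t^kW^{k+1}\ge W$ entrywise. The claim follows from (9) and (11).

If $t<0$, then
$$L=(1-x|t|)(W+W^\top)+|t|(2-x|t|)WW^\top-xI .$$
When $x|t|\le r$, apply (11) with $c=1-r$. Otherwise $x>1$. Since $\operatorname{tr}W=0$ and $\operatorname{tr}WW^\top\le n$, we then have $\operatorname{tr}L/n\le r(2-r)-1=-(1-r)^2$, and (10) applies.

**Step 3: global identification.** For $|\tau|\le r$ and $v'\ge0$, put $R=S_\rho S_\tau$ and
$$M=R(v\Sigma_\rho-v'\Sigma_\tau)R^\top=vS_\tau S_\tau^\top-v'S_\rho S_\rho^\top .$$
We show that $\|M\|_{(\ell)}\gtrsim|\rho-\tau|\mathcal K_\ell$, using $v\ge\sigma^2\ge1/\kappa$.

If $v'<v/4$, then $\operatorname{tr}M\ge n(v-2v')\ge nv/2$, and (10) suffices. Otherwise set $t=(\sqrt v\,\tau+\sqrt{v'}\rho)/(\sqrt v+\sqrt{v'})$, which lies in $[-r,r]$. Comparing the coefficients of $M_1,M_2,M_3$ gives
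$$M=(v-v')S_tS_t^\top+\sqrt{vv'}\,(\rho-\tau)(WS_t^\top+S_tW^\top),$$
and (12) applies.

Next we pass to the finite family $\mathcal A$. Let $\mathcal E_j=\operatorname{span}(M_1,\dots,M_j)$ and $\mathcal E_0=\{0\}$. The set $\mathbb A_\ell$ is the dual unit ball of $\|\cdot\|_{(\ell)}$. By the Hahn–Banach theorem, the distance from any $Z\in\mathcal E_j$ to $\mathcal E_{j-1}$ in this norm is $|\operatorname{tr}(A_jZ)|$.

Put $\nu=\max_j|\operatorname{tr}(A_jM)|$. Since $M\in\mathcal E_3$, it is within $\nu$ of some $M'\in\mathcal E_2$. Then $|\operatorname{tr}(A_2M')|\le2\nu$, so $M'$ is within $2\nu$ of some $M''\in\mathcal E_1$. Finally, $\|M''\|_{(\ell)}=|\operatorname{tr}(A_1M'')|\le4\nu$. Thus $\|M\|_{(\ell)}\le7\nu$.

The matrix $R$ is a quadratic polynomial in $W$ with bounded coefficients. Hence $R^\top A_jR$ is a linear combination of members of $\mathcal A$ with bounded coefficients, and
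$$\max_{A\in\mathcal A}\big|\operatorname{tr}\{A(v\Sigma_\rho-v'\Sigma_\tau)\}\big|\gtrsim|\rho-\tau|\,\mathcal K_\ell. \tag{13}$$

By (13), the population version of (5) returns $\rho$. The filtered responses are then $JV$, whose cross-covariance with $J\mathcal X$ is $\Gamma\beta$ in each coordinate. The slope functional is therefore the projection of $\beta$ on the eigenfunctions of $\Gamma$ with eigenvalue at least $\lambda$. This tends to $\beta$ as $\lambda\downarrow0$. The residual variance tends to $\sigma^2$, and the intercept tends to $(1-\rho)\mathbb EY_1-\langle\mathbb E\mathcal X_1,\beta\rangle=\beta_0$. This proves Fisher consistency.

**Step 4: cleaning.** For a random vector $x$ of length at most $n$ and any $k\ge2$, Hölder's and Jensen's inequalities give
$$\mathbb EN(x)^2\le m(n/m)^{2/k}\max_i(\mathbb E|x_i|^k)^{2/k}.$$
Take $k=q$ under C2 and $k=2\log(en/m)$ under C2′. We obtain
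$$\mathbb EN(x)^2\lesssim\ell \tag{14}$$
whenever each $x_i$ is a linear form in $V^\circ$, or in $\epsilon$, whose coefficient vector is deterministic and has norm $\lesssim1$. Here we use the Marcinkiewicz–Zygmund inequality under C2, and the sub-Gaussian bound $(\mathbb E|x_i|^k)^{2/k}\lesssim k$ under C2′. Inequality (14) also holds for $x_i=\|\mathcal X_i\|$. Under C2′ this follows by applying Minkowski's inequality to the sum of the squared Karhunen–Loève scores.

Let $y=\Pi Y=\Pi S_\rho^{-1}V^\circ$, and put $\Xi=N(y)+\ell\max_{A\in\mathcal A}N(Ay)$. By Step 1, $\mathcal A$ lies in a fixed multiple of $\mathbb A_\ell$. Hence (14) gives $\mathbb E\Xi^2\lesssim\ell$.

At least $m$ genuine responses lie at or beyond each clipping point. Every entry of $Y^w$ is therefore within $N(y)/\sqrt m$ of the mean $\overline Y$. The vector $Y^w-Y$ has at most $5m$ nonzero entries, so $D(Y^w-Y)\lesssim N(y)$, and hence $D(\Pi Y^w-y)\lesssim N(y)$. Comparing $\widehat y$ with $z=y$ in (4) yields
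$$D(\widehat y-y)+\ell\max_{A\in\mathcal A}N(A\widehat y)\lesssim\Xi. \tag{15}$$
By (3), for every $A\in\mathcal A$,
$$|\widehat y^\top A\widehat y-y^\top Ay|\le D(\widehat y-y)\{N(A\widehat y)+N(Ay)\}\lesssim\Xi^2/\ell .$$

**Step 5: conclusion.** The variable $y^\top Ay$ is a quadratic form in $V^\circ$ whose matrix has bounded Frobenius norm. Its variance is therefore bounded. Its mean differs from $v\operatorname{tr}(A\Sigma_\rho)$ by $O(1)$, because $\Pi\Sigma_\rho\Pi-\Sigma_\rho$ has rank at most two and bounded operator norm.

Thus the criterion in (5), evaluated at $(\rho,v)$, has bounded expectation. Its value at $(\widehat\rho,\widehat v)$ is no larger. The triangle inequality and (13) complete the proof. ∎

In the root-$n$ regime, one Newton step gives a limit law with no smoothness condition on $\beta$. Put
$$H_\tau=G_\tau+G_\tau^\top-\tfrac2n(\operatorname{tr}G_\tau)I,\qquad\Psi(\tau)=\widehat y^\top S_\tau^\top H_\tau S_\tau\widehat y,\qquad\check\rho=\widehat\rho-\Psi(\widehat\rho)/\Psi'(\widehat\rho).$$

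**Corollary B.1.** *Assume C1–C4, $h=O(1)$ and $\ell=o(\sqrt n)$. Suppose that the law of $V_1$ is fixed and that $(V_1^\circ)^2$ is not constant. Then*
$$\check\rho-\rho=\frac{V^{\circ\top}H_\rho V^\circ}{v\|H_\rho\|_F^2}+o_p(n^{-1/2}).$$
*The leading term has mean zero and variance of order $1/n$, and it is asymptotically standard normal after standardization.*

*Proof.* By (8) and Theorem B.1, $\widehat\rho-\rho=O_p(n^{-1/2})$. By (9) and (12), $\|H_\rho\|_F\ge\|H_\rho\|_{(\ell)}\gtrsim\sqrt n$.

For tame symmetric $P$, (3) and (15) give
$$|\widehat y^\top P\widehat y-y^\top Py|\le D(P(\widehat y-y))\,N(\widehat y+y)=O_p(\ell).$$
Also, $S_\rho y-V^\circ$ is an $O_p(n^{-1/2})$ multiple of $\mathbf 1$. Hence $\Psi(\rho)=V^{\circ\top}H_\rho V^\circ+O_p(\ell)$. Since $\operatorname{tr}H_\tau=0$ for all $\tau$, the same argument gives
$$\Psi'(\rho)=v\operatorname{tr}(H'_\rho-2H_\rho G_\rho)+o_p(n)=-v\|H_\rho\|_F^2+o_p(n).$$
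As $\sup_{|\tau|\le r}|\Psi''(\tau)|=O_p(n)$, Taylor's formula gives the expansion.

Theorem 1 of Kelejian and Prucha (2001) gives asymptotic normality of a quadratic form in centered i.i.d. variables under three conditions: more than four moments, a symmetric matrix with bounded absolute column sums, and variance $\gtrsim n$. The first holds because $\ell=o(\sqrt n)$ forces $q>4$ or C2′. The second holds because $H_\rho$ is tame. For the third, the variance is at least $\min\{2v^2,\operatorname{Var}((V_1^\circ)^2)\}\|H_\rho\|_F^2$. ∎

**Theorem B.2.** *Assume C1–C4 and $m=o(n)$.*

*(a) Let $\beta$ and the law of $(\mathcal X_1,\epsilon_1)$ be fixed, and take $\lambda=\eta^{1/2}$. Then $\|\widehat\beta-\beta\|\to0$ and $\widehat\sigma\to\sigma$ in probability. If also $\mathcal K_\ell\to\infty$, all four estimators are consistent.*

*(b) Assume C2′ and C5, and take $\lambda=\max\{n^{-a/(2as+a+1)},(\ell/n)^{2/(2s+1)}\}$. Then, uniformly over models and contaminations,*
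$$\|\widehat\beta-\beta\|=O_p\Big(n^{-\frac{as}{2as+a+1}}+(\ell/n)^{\frac{2s}{2s+1}}\Big),$$
$$\|\Gamma^{1/2}(\widehat\beta-\beta)\|=O_p\Big(n^{-\frac{as+a/2}{2as+a+1}}+\ell/n\Big),\qquad\widehat\sigma-\sigma=O_p(n^{-1/2}+\ell/n).$$

*In both cases, $\widehat\beta_0-\beta_0=O_p(\eta+\mathcal K_\ell^{-1}+\|\widehat\beta-\beta\|)$.*

*Proof.* Write $U=J\mathcal X$, $x(u)=(\langle U_k,u\rangle)_{k\le p}$ and $x'(u)=x^{\widehat E}(u)$. The $U_k$ are i.i.d. and centered, with covariance $\Gamma$. Put $\Gamma_\lambda=\Gamma+\lambda I$ and $\|u\|_\lambda^2=\langle u,\Gamma_\lambda u\rangle$. Define
$$(d,\zeta_n)=\big(\lambda^{-1},\ \ell/(n\lambda)\big)\ \text{ in (a)},\qquad(d,\zeta_n)=\big(\lambda^{-1/a},\ (\ell+d)/n\big)\ \text{ in (b)},$$
and let $\omega=\sqrt{d/n}+\zeta_n$. In both cases $\lambda$, $d/\sqrt n$ and $\zeta_n$ tend to zero, while $\ell/n\lesssim\zeta_n$ and $\eta\lesssim\omega$.

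**Step 1: the genuine curves.** We have $\mathbb E\|\Gamma_\lambda^{-1/2}(\mathcal X_1-\mathbb E\mathcal X_1)\|^4\lesssim d^2$. In (a) this is immediate. In (b) it follows from Minkowski's inequality and $\operatorname{tr}(\Gamma\Gamma_\lambda^{-1})\lesssim\lambda^{-1/a}$. A variance bound in the Hilbert–Schmidt norm then gives
$$\chi:=\sup_{\|u\|_\lambda=1}\big|\|x(u)\|^2/p-\langle u,\Gamma u\rangle\big|=O_p(d/\sqrt n).$$
We also claim that
$$\zeta:=\sup_{\|u\|_\lambda=1}N(x(u))^2/p=O_p(\zeta_n).$$
In (a) this follows from (14) for the norms of the curves.

In (b), $p\zeta=\sup_c\|Z_c\|^2$, where $Z_c=\sum_kc_k\Gamma_\lambda^{-1/2}U_k$ and $c$ ranges over unit vectors with at most $m$ nonzero entries. We linearize the square with a Gaussian vector, as in Hsu, Kakade and Zhang (2012). On finite-dimensional projections, and then by monotone convergence, this gives
$$\mathbb Ee^{\|Z_c\|^2/(4\kappa)}\le\det(I-\Gamma\Gamma_\lambda^{-1}/2)^{-1/2}\le e^{Cd}.$$
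Take a $1/2$-net on each support. The nets have at most $(5ep/m)^m$ points in total, and the supremum of $\|Z_c\|$ is at most twice its maximum over them. Hence $\mathbb E[p\zeta]\lesssim d+\ell$.

From now on we work on the event $\{\chi\le1/4,\ \zeta\le1/8\}$, whose probability tends to one.

**Step 2: the selected curves.** Every $x^E(u)$ agrees with $x(u)$ outside at most $2m$ entries. The denominator in (6) is therefore at least $p(1-\chi-2\zeta)\|u\|_\lambda^2\ge p\|u\|_\lambda^2/2$.

Some admissible $E$ contains only genuine pairs, and its index is at most $2\zeta$. The index of $\widehat E$ is no larger. Its denominator $\Lambda(u)$ thus satisfies $\Lambda(u)\le\frac54p\|u\|_\lambda^2+2\zeta\Lambda(u)$. It follows that
$$\tfrac12\Gamma_\lambda\le\widehat\Gamma+\lambda I\le2\Gamma_\lambda,\qquad N(x'(u))+D(x'(u)-x(u))\lesssim\sqrt{n\zeta}\,\|u\|_\lambda. \tag{16}$$
By (3), $\big|\|x'(u)\|^2-\|x(u)\|^2\big|\lesssim n\zeta\|u\|_\lambda^2$. Consequently,
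$$\|\widehat\Gamma-\Gamma\|_{op}=O_p(\zeta_n+n^{-1/2})=O_p(\omega). \tag{17}$$

**Step 3: the filtered responses.** Put $\delta=\rho-\widehat\rho$. Since $J\mathbf 1=0$ and $W\mathbf 1=\mathbf 1$,
$$e':=T-x'(\beta)=e+g+z,$$
where
$$e=J\epsilon,\qquad g=\delta JG_\rho V^\circ,\qquad z=JS_{\widehat\rho}(\widehat y-y)+x(\beta)-x'(\beta).$$
By (14)–(16), $N(e)^2=O_p(\ell)$ and $D(z)^2=O_p(n\zeta_n)$.

We must control $g$ even when $\widehat\rho$ is inconsistent. A small constant multiple of $(W+W^\top)/\max\{\|W\|_F,\ell\}$ belongs to $\mathbb A_\ell$, so $\mathcal K_\ell\gtrsim\|W\|_F^2/\max\{\|W\|_F,\ell\}$. Theorem B.1 then gives $\delta^2\|W\|_F^2=O_p(\ell)$, where we use $\delta^2\le2|\delta|$ if $\|W\|_F<\ell$. Hence $\|g\|^2=O_p(\ell)$.

Next let $B=J^\top JG_\rho$. Since $(\iota_\ell/n)J^\top J\in\mathbb A_\ell$, (9) gives $|\operatorname{tr}B|\lesssim n\eta\mathcal K_\ell$. Therefore $\delta\operatorname{tr}B=O_p(n\eta)$.

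For centered i.i.d. pairs $(\xi_i,V_i^\circ)$, the sum $\sum_{i,j}B_{ij}\xi_iV_j^\circ$ has mean $(\operatorname{tr}B)\,\mathbb E[\xi_1V_1^\circ]$. Its variance is $\lesssim\|B\|_F^2(\mathbb E\|\xi_1\|^4)^{1/2}$, and $\|B\|_F^2\lesssim n$. Take $\xi_i=\Gamma_\lambda^{-1/2}(\mathcal X_i-\mathbb E\mathcal X_i)$ and then $\xi_i=\epsilon_i$. In these two cases $\mathbb E[\xi_1V_1^\circ]$ equals $\Gamma_\lambda^{-1/2}\Gamma\beta$ and $\sigma^2$, both of which are bounded. Thus
$$\sup_{\|u\|_\lambda=1}|x(u)^\top g|=O_p(n\omega),\qquad e^\top g=O_p(n\eta). \tag{18}$$

By C1, the $e_kU_k$ are centered and i.i.d., so $\sup_{\|u\|_\lambda=1}|x(u)^\top e|=O_p(\sqrt{nd})$. Now decompose
$$x'(u)^\top e'=x(u)^\top(e+g)+(x'(u)-x(u))^\top(e+g)+x'(u)^\top z .$$
By (3) and (16), the last two terms are $O_p(n\zeta_n)$, uniformly over $\|u\|_\lambda=1$. Hence $\psi=p^{-1}\sum_ke'_kU'_k$ satisfies $\|\Gamma_\lambda^{-1/2}\psi\|=O_p(\omega)$.

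**Step 4: the slope.** Let $\widehat\Gamma^+$ invert $\widehat\Gamma$ on the retained eigenspace and vanish on its orthogonal complement. Let $Q$ be the projection on that complement. Then $\widehat\beta-\beta=\widehat\Gamma^+\psi-Q\beta$.

On the retained space, $\widehat\Gamma\ge(\widehat\Gamma+\lambda I)/2$. On its complement, $\widehat\Gamma+\lambda I\le2\lambda I$. So (16) gives
$$\sqrt\lambda\,\|\widehat\beta-\beta\|\le\|\widehat\beta-\beta\|_\lambda\le O_p(\omega)+2\sqrt\lambda\,\|Q\beta\|,\qquad\|Q\Gamma^{1/2}\|_{op}\le2\sqrt\lambda. \tag{19}$$

In (a), $\omega/\sqrt\lambda\lesssim\eta^{1/4}\to0$. Also $\|Q\beta\|\to0$, because $\beta$ lies in the closure of the range of $\Gamma^{1/2}$. Thus $\widehat\beta$ is consistent.

In (b), $\omega\lesssim\lambda^{s+1/2}$, so it suffices to show that $\|Q\Gamma^s\|_{op}=O_p(\lambda^s)$. Jensen's inequality, applied to unit vectors in the range of $Q$, gives
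$$\|Q\Gamma^t\|_{op}\le\|Q\Gamma^{t'}\|_{op}^{t/t'},\qquad0<t\le t'.$$
Together with (19), this settles $s\le1/2$.

For $s>1/2$, (17) gives $\|\widehat\Gamma-\Gamma\|_{op}=O_p(\lambda^{\max\{1,s\}})$. Since $Q$ commutes with $\widehat\Gamma$, for $1\le t\le\max\{1,s\}$ we have
$$\|Q\Gamma^t\|_{op}\le\lambda\|Q\Gamma^{t-1}\|_{op}+C\|\widehat\Gamma-\Gamma\|_{op}.$$
This proves the bound $O_p(\lambda^t)$ at $t=1$. Jensen's inequality extends it to $t<1$, and induction extends it to $t=s$. Both rates for $\widehat\beta$ now follow from (19).

**Step 5: scale and intercept.** With $\Delta=\widehat\beta-\beta$,
$$\widehat\sigma^2=\|e'\|^2/p-2\langle\psi,\Delta\rangle+\langle\Delta,\widehat\Gamma\Delta\rangle .$$
By (3), (18) and the bounds on $e$, $g$ and $z$, we have $\|e'\|^2-\|e\|^2=O_p(n\eta+n\zeta_n)$. Therefore
$$\widehat\sigma^2-\sigma^2=O_p(\eta+\zeta_n+\omega^2+\|\Delta\|_\lambda^2).$$
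This is $o_p(1)$ in (a) and $O_p(\eta)$ in (b).

Let $b=(\|\mathcal X_i\|)_{i\le n}$. At least $m$ of the curves omitted from $\widehat\mu$ are genuine, so every retained curve has norm at most $N(b)/\sqrt m$. Hence $\widehat\mu$ differs from the mean of the genuine sample by at most $4\sqrt m\,N(b)/n=O_p(\ell/n)$. Likewise, the mean of $Y^w$ differs from $\overline Y$ by at most $\sqrt m\,D(Y^w-Y)/n=O_p(\ell/n)$. Both genuine means are within $O_p(n^{-1/2})$ of their expectations. Theorem B.1 now gives the bound for $\widehat\beta_0$. ∎

## Appendix C: Influence of outliers

**Theorem C.1.** *Let $\kappa$ be sufficiently large, let $W$ be any matrix satisfying C3, and let $1\le m\le n/8$. For every estimator $\widetilde\rho$, there are a Gaussian model and a contamination satisfying C1–C5 and C2′ under which*
$$\mathbb P\big(|\widetilde\rho-\rho|\ge c\min\{1,\mathcal K_m^{-1}\}\big)\ge1/4 .$$
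*In the same sense, with probability at least $c$, the three rates displayed in Theorem B.2(b) are lower bounds once $\ell$ is replaced by $m$.*

*Proof.* Suppose that samples from two models can be coupled so that, with probability at least $1/2$, they differ at no more than $m$ sites. On that event, the contamination can turn the first sample into the second. Under one of the two models, every estimator then errs by at least half the distance between the parameters, with probability at least $1/4$.

Throughout, $\beta_0=0$ and the curves are centered Gaussian with eigenpairs $(j^{-a},\phi_j)$. The errors are Gaussian and independent of the curves, with $\sigma=1$ unless stated otherwise.

**The spatial parameter.** Take $\beta=0$, and compare $\rho=0$ with $\rho=\tau:=c_0\min\{1,\mathcal K_m^{-1}\}$, where $c_0\le r$ is small. The curves can be taken identical in the two samples, so we only need to couple $\mathcal N(0,\Sigma_\tau)$ with $\mathcal N(0,I)$. We have
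$$\Sigma_\tau-I=\tau S_\tau^{-1}(W+W^\top-\tau WW^\top)S_\tau^{-\top}.$$
Hence $\|\Sigma_\tau-I\|_{op}\lesssim c_0$, and (9) gives $\|\Sigma_\tau-I\|_{(m)}\lesssim c_0$.

For symmetric $M$, with $B_{i\cdot}$ denoting the $i$th row of $B$,
$$\|M\|_{(m)}=\min\Big\{\frac2m\sum_i\|B_{i\cdot}\|+\|F\|_F:\ M=B+B^\top+F\Big\},$$
because the right side is a norm with dual unit ball $\mathbb A_m$. We can therefore write $\Sigma_\tau=\Sigma'+F$, where $\Sigma'=I+B+B^\top$ and
$$\|F\|_F\lesssim c_0,\qquad\sum_ib_i\lesssim c_0m,\qquad b_i:=\|B_{i\cdot}\|.$$
For small $c_0$, both $\Sigma_\tau$ and $\Sigma'$ are within $1/4$ of $I$ in operator norm. By Pinsker's inequality, the corresponding Gaussian laws are at total variation distance $\lesssim c_0$.

It remains to couple $\mathcal N(0,\Sigma')$ with $\mathcal N(0,I)$. Order the sites so that $b_1\le\dots\le b_n$, and put $f_i^2=\sum_{j\le i}(\Sigma'-I)_{ij}^2\le1/16$. Under $\mathcal N(0,\Sigma')$, the conditional mean of coordinate $i$ given its predecessors has second moment at most $2f_i^2$. The conditional variance differs from one by at most $2f_i$. The expected total variation distance between this conditional law and $\mathcal N(0,1)$ is therefore $\lesssim f_i$.

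Couple the two conditional laws maximally, one coordinate at a time. The second vector has law $\mathcal N(0,I)$, and the expected number of disagreements is $\lesssim\sum_if_i$. Now $f_i\le b_i+(\sum_{j\le i}B_{ji}^2)^{1/2}$. Indices with $b_i=0$ contribute nothing. Summing over the others, the Cauchy–Schwarz inequality and the ordering give
$$\sum_i\Big(\sum_{j\le i}B_{ji}^2\Big)^{1/2}\le\Big(\sum_ib_i\Big)^{1/2}\Big(\sum_i\sum_{j\le i}\frac{B_{ji}^2}{b_i}\Big)^{1/2}\le\sum_ib_i .$$
Thus $\sum_if_i\lesssim c_0m$. Combine the two couplings and apply Markov's inequality. More than $m$ disagreements occur with probability $\lesssim c_0$, which is below $1/2$ for small $c_0$.

**The slope and the scale.** Take $\rho=0$. The Kullback–Leibler divergence per site between slopes $\beta$ and $\beta'$ is $\|\Gamma^{1/2}(\beta-\beta')\|^2/2$.

Compare $0$ with $j^{-as}\phi_j$, where $j$ is the first index with $j^{-a(s+1/2)}\le m/n$. The total variation distance per site is at most $m/(2n)$, so independent maximal couplings meet the requirement above. The two slopes are at distance $\asymp(m/n)^{2s/(2s+1)}$ in $\mathcal L^2$, and at distance $\asymp m/n$ in the prediction norm.

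The terms that do not involve $m$ are classical (see Cardot and Johannes, 2010). They follow from Assouad's lemma applied to
$$\beta=c\,n^{-1/2}\sum_{k<j\le2k}\pm\, j^{a/2}\phi_j,\qquad k=\lceil n^{1/(2as+a+1)}\rceil .$$
For small $c$ these slopes satisfy C5, and neighboring ones have total divergence $2c^2$. With probability bounded away from zero, a fixed fraction of the signs is therefore missed. The resulting squared errors are of order $k^{a+1}/n$ and $k/n$, as required.

Finally, take $\beta=0$ and compare $\sigma=1$ with $\sigma=1+cm/n$ and with $\sigma=1+cn^{-1/2}$. Use sitewise couplings in the first case and a maximal coupling of the whole samples in the second. ∎

The estimator of Beyaztas, Mandal and Shang (2024) solves, among other equations,
$$\sum_{i=1}^n\min\{\widehat e_i^2/\widehat\sigma^2,\ c_2^2\}=n\varrho,\qquad\widehat e=S_{\widehat\rho}\widetilde Y-Z\widehat\theta. \tag{20}$$
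Here $c_2=2.4$, $\varrho<1$ is a calibration constant, and $Z$ contains an intercept and the basis scores.

**Proposition C.1.** *Let the curves be i.i.d. in a $K$-dimensional space, with scores that have a density, and let $K+2\le4n/5-m$. Let $b\in\mathbb R^n$ be a fixed vector with at most $m$ nonzero entries, such that every value occurs fewer than $4n/5-m$ times in $Wb$. Record the curves correctly and the responses as $\widetilde Y=Y+\alpha b$. Then, almost surely, any solutions of (20) satisfy*
$$|\widehat\rho|/(1+\widehat\sigma)\to0\qquad\text{as }\alpha\to\infty .$$
*In particular, if $\rho\ne0$, they cannot be consistent for $(\rho,\sigma)$ under C4.*

*Proof.* By (20), fewer than $n/5$ residuals exceed $c_2\widehat\sigma$ in absolute value. Hence $b_i=0$ and $|\widehat e_i|\le c_2\widehat\sigma$ on a set $E$ of at least $4n/5-m$ sites. On $E$,
$$\alpha\widehat\rho\,Wb+Z\widehat\theta=S_{\widehat\rho}Y-\widehat e .$$

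The columns of $Z$ lie in the span of $\mathbf 1$ and the $K$ true score vectors. The restriction of $Wb$ to $E$ is not constant, and $|E|\ge K+2$. Since the scores have a density, this restriction almost surely lies outside the restricted span. There are finitely many possible sets $E$, so its distance from that span is at least some $d_0>0$ that does not depend on $\alpha$. Therefore
$$\alpha|\widehat\rho|\,d_0\le\|Y\|+|\widehat\rho|\,\|WY\|+c_2\sqrt n\,\widehat\sigma,$$
which proves the claim. ∎
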